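\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\wb}{\omega_{\mathrm B}}
\newcommand{\we}{\omega_{\mathrm E}}
\newcommand{\RB}{R_{\mathrm{Bob}}}
\newcommand{\PP}{\mathsf P}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\EE}{\mathbb E}

\title{A Corrected Inner Bound for the ``Weak'' Relay-Eavesdropper Channel, with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iyer (2019) stated achievable secrecy rates in nine regimes for a compress-forward relay with Wyner-Ziv binning and sliding window decoding. That theorem cannot be proved at full strength, because it is false. In six regimes we give a channel on which it promises at least three bits per use while the secrecy capacity is at most one. We then prove a corrected bound, under weak secrecy, by one short argument for all nine regimes. It assumes that the compression rate is large enough to cover the relay's observation and that the relay may randomize its choice of compression word. The three remaining regimes are recovered unchanged. The other six are recovered under the covering condition, five of them with an explicit correction term that our examples show cannot be reduced in general.
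\end{abstract}

\section{Introduction}

Lai and El Gamal \cite{LaiElGam08} introduced the relay-eavesdropper channel, in which a trusted relay helps Alice to reach Bob while Eve listens. For a ``weak'' relay, which compresses its observation without decoding it, they used noise forwarding and backward decoding, and they left the equivocation under sliding window decoding open. Iyer \cite[Theorem~1]{Iyer19} proposed rates for a sliding window scheme with Wyner-Ziv (WZ) binning. The statement has nine regimes and rests on three separate multiblock equivocation calculations.

We set out to simplify that proof, but the statement itself needs repair. It omits the covering condition on the compression rate. In its Case~1 it remains false when this condition is added, because it counts as jamming a part of the relay's index that Eve can resolve. \emph{We therefore do not prove the theorem as printed. We disprove it and give a short proof of a corrected version}, with the same codebooks and the same two block decoding delay.

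The main idea is to replace the block Markov system, once, by a nearby law in which all indices are independent and uniform and all transmitted words are jointly i.i.d. Reliability and secrecy then each reduce to counting the candidates that pass typicality tests in two adjacent blocks. We never ask what Eve can decode, only how long her list is. The regimes play no part in the proof and are read off by substitution.

The tools are known. The change of law is the likelihood encoder method of Cuff \cite{Cuff13} and Song, Cuff and Poor \cite{SCP16}. Bob's decoding constraints are those that \cite{Iyer19} takes from Luo, Gohary and Yanikomeroglu \cite{LGY12}. The decomposition of the leakage goes back to Wyner \cite{Wyner75}, and bounding an equivocation by a list size follows \cite[Ch.~22]{ElGamKim}. We prove what we use, apart from elementary properties of entropy and the law of large numbers.

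In related work, Xu, Ding, Dai and Leung \cite{XDDL12} combine the helping interferer of \cite{TLSP11} with noisy network coding. Theirs is the closest result. When each bin holds one word, our corrected Case~1 rate is the expression in their Theorem~1, so we do not claim that rate as new. Their scheme has no WZ binning and decodes after all blocks. Its secrecy proof has two cases and needs a separate estimate of the law of the relay's index. Yassaee, Aref and Gohari \cite{YAG14} obtain a noisy network coding bound with strong secrecy, also by approximation in total variation. We know of no earlier correction of \cite{Iyer19}.

\section{Model: ``Weak'' Relay-Eavesdropper Channel}

The channel $P_{Y_2,Y_3,Z|X_1,X_2}$ is memoryless, with finite alphabets. Alice sends $X_1$, the relay sends $X_2$ and observes $Y_2$, Bob observes $Y_3$, and Eve observes $Z$. There are $B$ blocks of $n$ channel uses, and boldface denotes one block. Logarithms are binary and $[x]^+=\max\{x,0\}$.

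Alice stochastically encodes independent uniform messages $W_1,\dots,W_{B-1}\in\mathcal W$. A secrecy rate $R_1$ is \emph{achievable} if, for every $\epsilon>0$ and all large $B$, there are codes for all large $n$ with
\begin{equation}\label{eq:def}
\log|\mathcal W|\ge n(R_1-\epsilon),\qquad \Pr[\text{Bob errs}]\le\epsilon,\qquad I(W^{[B-1]};\mathbf Z^{[B]})\le n(B-1)\epsilon .
\end{equation}
The achievable rates form a closed set, whose maximum is the secrecy capacity.

The relay's input depends on its past observations. Unless we call the relay \emph{deterministic}, it may also use private randomness. Our relay uses it only to select the compression word, as the usual typicality encoder does when it breaks ties at random. Its next codeword is a function of the WZ bin. In \cite{Iyer19} private randomness is said to be unnecessary; Proposition~\ref{prop:false}(b) and Remark~\ref{rem:det} treat that reading.

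\section{Inner Bound}

Fix $p=P_{X_1}P_{X_2}P_{Y_2,Y_3,Z|X_1,X_2}P_{\hat Y_2|X_2,Y_2}$ and abbreviate
\begin{align*}
a&=I(X_2;Y_3), & b&=I(\hat Y_2;Y_3|X_2), & c&=I(X_1;\hat Y_2,Y_3|X_2), & d&=I(X_1;Y_3|X_2),\\
e&=I(X_2;Z), & f&=I(X_2;Z|X_1), & g&=I(X_1;Z|X_2), & q&=I(\hat Y_2;Y_2|X_2).
\end{align*}
Let $\wb=I(\hat Y_2;X_1,Y_3|X_2)$ and $\we=I(\hat Y_2;X_1,Z|X_2)$; these are $WZ^{Bob}$ and $WZ^{Eve}$ in \cite{Iyer19}. The chain rule and the form of $p$ give
\[
b+c=d+\wb,\qquad I(X_1,X_2;Z)=e+g=f+I(X_1;Z),\qquad e\le f,\qquad b\le\wb\le q,\qquad \we\le q .
\]

\begin{theorem}\label{thm:main}
Let the compression rate $\hat R$ and the relay codebook rate $R_2\ge0$ satisfy
\begin{equation}\label{eq:hyp}
\hat R>q,\qquad \hat R-\we\ge\min\{R_2,e\},
\end{equation}
and put
\begin{equation}\label{eq:pen}
\tilde R_1=g+\min\{R_2,e\}-\min\{R_2,\,f,\,\hat R-\we\}.
\end{equation}
With a relay that may randomize, the secrecy rate $[\RB-\tilde R_1]^+$ is achievable in each of the following situations:
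\begin{itemize}
\item[(I)] $\hat R<a+\wb$ and $\RB=c-[\hat R-b-\min\{R_2,a\}]^+$;
\item[(II)] $R_2<a$ or $R_2=0$, and $\RB=d$.
\end{itemize}
Bob decodes $W_j$ by the end of block $j+1$.
\end{theorem}

The proof occupies Sections~\ref{sec:scheme} and~\ref{sec:equiv} and does not use the rest of this section. Table~\ref{tab:claims} restates the claims of \cite[Theorem~1]{Iyer19}. Every choice in it satisfies the second condition in \eqref{eq:hyp}. The first, the covering condition, is absent there.

\begin{table}[ht]
\caption{The nine regimes of \cite{Iyer19}. The claimed secrecy rate is $[R^*]^+$.}
\label{tab:claims}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Regime & Conditions & Choices & $R^*$\\
\hline
\multicolumn{4}{l}{Case 1: $e+\we<a+\wb$. Throughout, $e+\we<\hat R<a+\wb$.}\\
1(a)(i) & $e+\we<a+b$, $f<a+b$ & $\hat R=a+b-\epsilon$, $R_2=\max\{a,f\}+\epsilon$ & $c-I(X_1;Z)$\\
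1(a)(ii) & $e+\we<a+b<f$ & $\hat R=a+b-\epsilon$, $\max\{a,e\}<R_2\le f$ & $c-(e+g-R_2)$\\
1(b)(i) & $a+b<e+\we$, $f<a+\wb$ & $R_2=\max\{a,f\}+\epsilon$ & $a+b+c-\hat R-I(X_1;Z)$\\
1(b)(ii) & $a+b<e+\we$, $a+\wb<f$ & $\max\{a,e\}<R_2\le f$ & $a+b+c-\hat R-(e+g-R_2)$\\
\hline
\multicolumn{4}{l}{Case 2: $a+\wb<e+\we$. Throughout, $\hat R-R_2>\we$.}\\
2(a)(i) & $\we<b$ & $a<R_2<e$, $\hat R<a+b$ & $c-g$\\
2(a)(ii) & $b<\we<\wb$ & $a<R_2$, $\hat R<a+\wb$ & $d-g+\wb-\we$\\
2(b)(i) & $\wb<\we$, $a<e$ & $R_2<a$, $\hat R>e+\we$ & $d-g$\\
2(b)(ii)(A) & $\wb<\we$, $e<a<f$ & $e<R_2<a$ & $d-(e+g-R_2)$\\
2(b)(ii)(B) & $\wb<\we$, $e<f<a$ & $f<R_2<a$ & $d-I(X_1;Z)$\\
\hline
\end{tabular}
\end{table}

In regimes 1(a)(ii) and 1(b)(ii), \cite{Iyer19} lets $R_2$ increase from $\max\{a,e\}$ towards $\hat R<f$, which lies within the range shown.

\begin{corollary}\label{cor:nine}
With a relay that may randomize, the following rates are achievable.
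\begin{itemize}
\item Case 1, if $\hat R>q$: the rate $[R^*-\Delta]^+$, where $\Delta=[\min\{R_2,f\}+\we-\hat R]^+$.
\item Regime 2(a)(i), if $q<a+b$: the rate $[R^*]^+$.
\item Regime 2(a)(ii), if $q<a+\wb$: the rate $[R^*-\Delta']^+$, where $\Delta'=[q-a-\we]^+$.
\item The three regimes of Case 2(b), with no further condition: the rate $[R^*]^+$.
\end{itemize}
\end{corollary}

\begin{proof}
In Case 1 we have $R_2>\max\{a,e\}$. Hence (I) gives $\RB=c-[\hat R-a-b]^+$, and \eqref{eq:pen} gives $\tilde R_1=e+g-\min\{R_2,f\}+\Delta$. The difference is $R^*-\Delta$ in each row.

In Case 2(a), take $\hat R$ just above $\max\{q,a+\we\}$ and $a<R_2<\hat R-\we$. Then $R_2<a+\wb-\we<e$, so $\tilde R_1=g$. By (I), $\RB=c$ in (i) and $\RB=d+a+\wb-\hat R$ in (ii). Let $\hat R\downarrow\max\{q,a+\we\}$.

In Case 2(b), $\hat R$ is bounded only from below, so take $\hat R>q$. Apply (II), with $R_2=0$ if $a=0$. In the three rows, $\tilde R_1$ equals $g$, $e+g-R_2$ and $I(X_1;Z)$ respectively.
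\end{proof}

\begin{proposition}\label{prop:false}
(a) Each of the six regimes in Cases 1 and 2(a) contains an example with $R^*\ge3$ and secrecy capacity at most $1$, even if the relay may randomize. Except in 2(a)(i), the example has $\hat R>q$, and the rate in Corollary~\ref{cor:nine} equals $1$ or tends to $1$ as $\epsilon\to0$.

(b) With a deterministic relay, each regime of Case 2(b)(ii) contains an example with $R^*>0$ and secrecy capacity $0$.
\end{proposition}

\begin{proof}
All variables are bit strings, $N$ is uniform channel noise, and $X_2^{(t)}$ denotes the first $t$ bits of $X_2$. We evaluate Table~\ref{tab:claims} at uniform inputs and $\hat Y_2=Y_2$. Every code satisfies
\begin{equation}\label{eq:conv}
H(W^{[B-1]})\le I(W^{[B-1]};\mathbf Z^{[B]})+H(\mathbf Y_3^{[B]}|\mathbf Z^{[B]})+H(W^{[B-1]}|\mathbf Y_3^{[B]}).
\end{equation}
Under \eqref{eq:def}, the first term on the right is negligible per channel use, and so is the last by Fano's inequality.

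\smallskip\noindent\fbox{Case 1} Let $X_1=(A,U)$, where $A$ and $X_2$ have $m$ bits, $U$ has $u$ bits and $N$ has $3$ bits. Set
\[
Y_2=(U,N),\qquad Z=(A\oplus X_2,\,N),\qquad Y_3=(Z,\,X_2^{(1)}).
\]
Bob sees one bit more than Eve, so the secrecy capacity is at most $1$ by \eqref{eq:conv}. Here
\[
a=1,\quad b=3,\quad c=m+u,\quad e=I(X_1;Z)=0,\quad f=g=m,\quad \wb=\we=q=u+3 .
\]
Take $0<\epsilon<1/2$ and $\hat R=u+4-\epsilon>q$. Substitution gives
\[
\begin{array}{lcccc}
\text{regime} & (m,u) & R_2 & R^* & R^*-\Delta\\ \hline
\text{1(a)(i)} & (3,0) & 3+\epsilon & 3 & 1-\epsilon\\
\text{1(a)(ii)} & (5,0) & 3 & 3 & 1-\epsilon\\
\text{1(b)(i)} & (3,3) & 3+\epsilon & 3+\epsilon & 1\\
\text{1(b)(ii)} & (8,3) & 3 & 3+\epsilon & 1
\end{array}
\]

\smallskip\noindent\fbox{Case 2(a)} Let $X_1,X_2,N$ have $u,6,v$ bits, and set $Y_2=(X_1,N)$, $Y_3=(X_2^{(1)},N)$, $Z=X_2$. The noise is independent of the messages and Bob sees only one further bit, so the capacity is at most $1$ even without secrecy. Here $a=1$, $b=v$, $c=\we=u$, $d=g=0$, $e=6$ and $\wb=q=u+v$. The values $(u,v,R_2,\hat R)=(3,4,1.25,4.5)$ fall in 2(a)(i), and $(4,3,2,7.5)$ fall in 2(a)(ii). Both give $R^*=3$, and the second has $\Delta'=2$.

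\smallskip\noindent\fbox{Case 2(b)(ii)} Let $X_1,X_2,N$ have $2,3,4$ bits, and set $Y_2=N$, $Y_3=(X_1,X_2^{(t)})$, $Z=(X_1\oplus X_2^{(2)},N)$. Here $a=t$, $d=f=g=2$, $e=\wb=0$ and $\we=4$. So $t=1$ falls in (A) with $R^*=R_2>0$, and $t=3$ falls in (B) with $R^*=2$. If the relay is deterministic, Eve computes its inputs from the noise, then Alice's inputs, and then Bob's outputs. By \eqref{eq:conv} the secrecy capacity is $0$.
\end{proof}

\begin{remark}
The error in Case 1 can be located. Equation (10) of \cite{Iyer19} evaluates a conditional entropy as $n[\hat R-\min\{R_2,f\}-\we]$. This number is negative exactly when $\Delta>0$.
\end{remark}

\section{Achievability Scheme}\label{sec:scheme}

Put
\[
h=\hat R-\we,\qquad \sigma=\min\{R_2,e\},\qquad \rho=\min\{R_2,f,h\},
\]
so that $\tilde R_1=g+\sigma-\rho$. By \eqref{eq:hyp} we have $\sigma\le\rho$, and also $\rho\le\min\{R_2,e+g\}\le\sigma+g$. Hence $0\le\tilde R_1\le g$.

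If $R_2>\hat R$, lowering $R_2$ to $\hat R$ preserves the hypotheses and changes none of $\sigma,\rho,\RB$. So assume $R_2\le\hat R$. It suffices to achieve every $R_1>0$ with $R:=R_1+\tilde R_1<\RB$. Sizes of index sets are rounded up. Asymptotic notation refers to $n\to\infty$ with $B$ fixed.

\smallskip\noindent\textit{Codebook Generation:} Let $m=(w,\tilde w)$ range over $[2^{nR_1}]\times[2^{n\tilde R_1}]$. Let $k=(l,s)$ range over $\mathcal K=[2^{nR_2}]\times[2^{n(\hat R-R_2)}]$, where $l$ is the WZ bin. Independently for each block $j$, draw independent words $\mathbf x_{1,j}(m)\sim p_{X_1}^n$ and $\mathbf x_{2,j}(l)\sim p_{X_2}^n$. These form $\mathcal C_j$. For each $l'$ and $k$, draw $\hat{\mathbf y}_j(k|l')$ independently from $p^n_{\hat Y_2|X_2}(\cdot|\mathbf x_{2,j}(l'))$. These form $\hat{\mathcal C}_j$.

\smallskip\noindent\textit{Transmitter Encoding:} In block $j$, Alice draws $\tilde W_j$ uniformly and sends $\mathbf X_{1,j}=\mathbf x_{1,j}(M_j)$, where $M_j=(W_j,\tilde W_j)$. The last message $W_B$ is a uniform dummy.

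\smallskip\noindent\textit{Relay Encoding:} Let $L_0=1$. In block $j$ the relay sends $\mathbf X_{2,j}=\mathbf x_{2,j}(L_{j-1})$. It then selects $K_j=(L_j,S_j)$, giving $k$ a probability proportional to
\[
\lambda_k=\frac{p^n_{\hat Y_2|X_2,Y_2}\big(\hat{\mathbf y}_j(k|L_{j-1})\,\big|\,\mathbf X_{2,j},\mathbf Y_{2,j}\big)}{p^n_{\hat Y_2|X_2}\big(\hat{\mathbf y}_j(k|L_{j-1})\,\big|\,\mathbf X_{2,j}\big)} .
\]
If all $\lambda_k$ vanish, it selects uniformly.

\smallskip\noindent\textit{The Ideal Law:} Let $\PP$ be the joint law of all codebooks, indices and channel outputs. Define a second law $\QQ$ on the same variables in three steps.
\begin{enumerate}
\item Draw all the indices $J=(M_j,K_j)_{j\le B}$ independently and uniformly.
\item Independently for each $j$, draw $(\mathbf X_{1,j},\mathbf X_{2,j},\hat{\mathbf Y}_{2,j},\mathbf Y_{2,j},\mathbf Y_{3,j},\mathbf Z_j)\sim p^n$. Enter the first three words in the codebooks as $\mathbf x_{1,j}(M_j)$, $\mathbf x_{2,j}(L_{j-1})$ and $\hat{\mathbf y}_j(K_j|L_{j-1})$.
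\item Draw all remaining codewords as before.
\end{enumerate}
Under $\QQ$, the blocks are independent given $J$.

\begin{lemma}[Soft covering, cf.\ \cite{Cuff13,SCP16}]\label{lem:ideal}
If $\hat R>q$, the total variation distance $\tau$ between $\PP$ and $\QQ$ tends to $0$.
\end{lemma}

\begin{proof}
Under both laws, block $j$ and its codebooks depend on earlier blocks only through $L_{j-1}$. Exchanging the $B$ transition kernels one at a time, it suffices to compare one block for a fixed value of $L_{j-1}$.

Let $\xi$ collect the variables of that block other than $K_j$, and let $\mu$ be their law under $\PP$. Multiplying $\mu$ by $\lambda_k$ changes the conditional law of the $k$th compression word from $p^n_{\hat Y_2|X_2}$ to $p^n_{\hat Y_2|X_2,Y_2}$. Therefore
\[
\QQ(\xi,k)=\mu(\xi)\frac{\lambda_k}{|\mathcal K|}=\Lambda\,\PP(\xi,k),\qquad\text{where }\Lambda=\frac1{|\mathcal K|}\sum_{i\in\mathcal K}\lambda_i ,
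\]
and the $\ell_1$ distance is $\EE_\mu|\Lambda-1|$.

Under $\mu$, given $(\mathbf X_{2,j},\mathbf Y_{2,j})$, the $\lambda_i$ are i.i.d.\ with mean $1$. Fix $\gamma\in(q,\hat R)$ and split $\lambda_i$ into $\lambda_i\mathbf 1\{\lambda_i\le2^{n\gamma}\}$ and the remainder. The first part has conditional variance at most $2^{n\gamma}$. The remainder has mean $\QQ(\lambda_{K_j}>2^{n\gamma})$. Centering each part at its conditional mean gives
\[
\EE_\mu|\Lambda-1|\le 2^{n(\gamma-\hat R)/2}+2\,\QQ(\lambda_{K_j}>2^{n\gamma}).
\]
Under $\QQ$, $\log\lambda_{K_j}$ is a sum of $n$ i.i.d.\ terms of mean $q<\gamma$. So both terms tend to $0$.
\end{proof}

\noindent\textit{Typicality Tests:} Call a tuple of words typical if each entry of its empirical distribution is within a factor $1\pm\epsilon'$ of the corresponding entry of the relevant marginal $p_0$ of $p$. Under $\QQ$ the true words are typical with probability tending to $1$. On the typical set, $\frac1n\log(p_0^n/p_1^n)\ge D(p_0\|p_1)-O(\epsilon')$ for any fixed $p_1$ whose support contains that of $p_0$. Hence a tuple drawn from $p_1^n$ is typical with probability at most
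\begin{equation}\label{eq:pack}
2^{-n(D(p_0\|p_1)-\delta/2)},
\end{equation}
where $\delta>0$ can be made as small as we wish by the choice of $\epsilon'$.

We use \eqref{eq:pack} under $\QQ$, given $J$. In each test below, a channel word with a wrong index is independent of the other words in the test. A compression word with a wrong index is independent of them given $\mathbf X_{2,j}$. The divergences are thus sums of mutual informations, and those of different blocks add.

\smallskip\noindent\textit{Decoding at Bob:} In situation (I), Bob has already decoded $L_{j-1}$ when block $j+1$ ends. He looks for the unique $(m,l)$ such that, for some $s$, both
\[
\big(\mathbf x_{1,j}(m),\,\mathbf X_{2,j},\,\hat{\mathbf y}_j(l,s|L_{j-1}),\,\mathbf Y_{3,j}\big)
\quad\text{and}\quad
\big(\mathbf x_{2,j+1}(l),\,\mathbf Y_{3,j+1}\big)
\]
are typical. A first error requires the true candidate to fail, or a candidate of one of the following kinds to pass.
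\[
\begin{array}{lll}
\text{candidate} & \text{rate of their number} & \text{total divergence}\\ \hline
m\text{ wrong};\ l,s\text{ right} & R & c\\
m,s\text{ wrong};\ l\text{ right} & R+\hat R-R_2 & d+\wb\\
m,l\text{ wrong} & R+\hat R & d+\wb+a\\
m\text{ right};\ l\text{ wrong} & \hat R & \wb+a
\end{array}
\]
Since $d+\wb=b+c$, the inequalities $R<\RB$ and $\hat R<a+\wb$ say precisely that the rate is below the divergence in each row. For small $\delta$, the union bound makes the error probability vanish under $\QQ$.

In situation (II), Bob finds $L_{j-1}$ by testing $(\mathbf x_{2,j}(l),\mathbf Y_{3,j})$. This succeeds if $R_2<a$ and is unnecessary if $R_2=0$. He then finds $M_j$ by testing $(\mathbf x_{1,j}(m),\mathbf X_{2,j},\mathbf Y_{3,j})$, which succeeds because $R<d$.

By Lemma~\ref{lem:ideal}, in both situations the error probability also vanishes under $\PP$.

\section{Equivocation Calculations}\label{sec:equiv}

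Write $W=W^{[B]}$. Eve's view is $V=(V_1,\dots,V_B)$, where $V_j=(\mathcal C_j,\hat{\mathcal C}_j,\mathbf Z_j)$. We work under $\QQ$ until the last step. Since $W$ is part of $J$,
\begin{equation}\label{eq:split}
I(W;V)=\underbrace{I(J;V)}_{(i)}-\underbrace{H(J|W)}_{(ii)}+\underbrace{H(J|W,V)}_{(iii)} .
\end{equation}

\noindent\fbox{Term $(i)$} The $V_j$ are independent given $J$, so $I(J;V)\le\sum_jI(J;V_j)$. As $X_1$ and $X_2$ are independent under $p$, the codebook $\mathcal C_j$ is independent of $J$. Thus
\[
I(J;V_j)=I(J;\mathbf Z_j|\mathcal C_j)+I(J;\hat{\mathcal C}_j|\mathcal C_j,\mathbf Z_j).
\]
We bound the first summand as in \cite{Iyer19}. The entropy $H(\mathbf Z_j|\mathcal C_j)$ is at most $nH(Z)$, and also at most $H(L_{j-1})+nH(Z|X_2)$. Since $H(\mathbf Z_j|\mathcal C_j,J)=nH(Z|X_1,X_2)$, the first summand is at most $n(g+\sigma)+1$.

For the second, each compression word has entropy at most $nH(\hat Y_2|X_2)$ given $\mathcal C_j$. Given $(\mathcal C_j,\mathbf Z_j,J)$, these words are independent. Each then has exactly that entropy, except the true word, which has $nH(\hat Y_2|X_1,X_2,Z)$. So the second summand is at most $n\we$, and
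\[
(i)\le nB(g+\sigma+\we)+B .
\]

\noindent\fbox{Term $(ii)$} The indices are independent and uniform, so $(ii)\ge nB(\tilde R_1+\hat R)$.

\smallskip\noindent\fbox{Term $(iii)$} Suppose that $A$ takes $2^{O(n)}$ values and lies, with probability $1-o(1)$, in a list $\mathcal L$ determined by $T$. Conditioning on whether $A\in\mathcal L$ and applying Jensen's inequality gives
\begin{equation}\label{eq:list}
H(A|T)\le\log(1+\EE|\mathcal L|)+o(n).
\end{equation}

Expand $(iii)$ by the chain rule in the order
\[
\tilde W_1,\ (K_1,\tilde W_2),\ \dots,\ (K_{B-1},\tilde W_B),\ K_B .
\]
The two end terms total at most $n(\tilde R_1+\hat R)+O(1)$. In the term for $(K_j,\tilde W_{j+1})$, the conditioning determines $M_j$, $L_{j-1}$, $W_{j+1}$ and $V$. List the pairs $(k,\tilde w)$, with $k=(l,s)$, for which both
\[
\big(\mathbf X_{1,j},\,\mathbf X_{2,j},\,\hat{\mathbf y}_j(k|L_{j-1}),\,\mathbf Z_j\big)
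\quad\text{and}\quad
\big(\mathbf x_{1,j+1}(W_{j+1},\tilde w),\,\mathbf x_{2,j+1}(l),\,\mathbf Z_{j+1}\big)
\]
are typical. The true pair is listed with probability $1-o(1)$.

In the first test, a wrong $k$ has divergence $\we$. In the second, the divergence is $f$ if only $l$ is wrong, $g$ if only $\tilde w$ is wrong, and $e+g$ if both are. By \eqref{eq:pack}, the expected number of listed pairs of each kind is $O(2^{n(\theta+\delta)})$, with $\theta$ as follows.
\[
\begin{array}{l|ll}
 & \tilde w\text{ right} & \tilde w\text{ wrong}\\ \hline
l,s\text{ right} & 0 & \tilde R_1-g\\
l\text{ right},\ s\text{ wrong} & h-R_2 & h-R_2+\tilde R_1-g\\
l\text{ wrong} & h-f & h+\tilde R_1-e-g
\end{array}
\]
The maximum of the left column is $h-\rho$. The first two entries on the right are at most their left neighbours, because $\tilde R_1\le g$. The third equals $h-\rho+\sigma-e\le h-\rho$. Now \eqref{eq:list} and $h-\rho\ge0$ give
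\[
(iii)\le n(\tilde R_1+\hat R)+nB(h-\rho+\delta)+o(n).
\]

\noindent\fbox{Sum} Insert the three bounds in \eqref{eq:split}. Since $g+\sigma-\rho=\tilde R_1$ and $\we+h=\hat R$, the main terms cancel:
\begin{equation}\label{eq:leak}
I(W;V)\le n(\tilde R_1+\hat R+B\delta)+o(n).
\end{equation}

\noindent\fbox{Return to $\PP$} For any variables $A\in\mathcal A$ and $T$,
\begin{equation}\label{eq:cont}
|H_\PP(A|T)-H_\QQ(A|T)|\le1+\tau\log|\mathcal A| .
\end{equation}
To see this, couple $(A,T)\sim\PP$ with $(A',T')\sim\QQ$ so that the indicator $F$ of disagreement has mean at most $\tau$. Then
\[
H(A|T)\le1+H(A|T,F)\le1+\tau\log|\mathcal A|+H(A'|T',F)\le1+\tau\log|\mathcal A|+H(A'|T'),
\]
and the reverse bound is symmetric.

As $W$ is uniform under both laws, \eqref{eq:cont} and Lemma~\ref{lem:ideal} show that \eqref{eq:leak} holds under $\PP$ too. There the codebooks are independent of $W$, so $I(W;V)$ is the average of $I(W;\mathbf Z^{[B]})$ over the codebooks.

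Given $\epsilon>0$, take $\delta<\epsilon/4$ small enough for Bob's decoder, and any $B$ with $\tilde R_1+\hat R+B\delta<(B-1)\epsilon/2$. For large $n$, Markov's inequality shows that the random codebooks violate the secrecy requirement in \eqref{eq:def} with probability at most $1/2$. They violate the reliability requirement with probability $o(1)$. Some choice of codebooks therefore meets both. This proves Theorem~\ref{thm:main}. \hfill$\square$

\begin{remark}\label{rem:det}
A deterministic relay achieves $[R^*]^+$ in regime 2(b)(i), in 2(a)(i) if $q<a+b$, and in 2(a)(ii) if $q\le a+\we$. In 2(b)(i), take $R_2=0$, so that the relay sends fixed words.

In Case 2(a), take $\hat R=q+\eta$ and $R_2=\hat R-\max\{b,\we\}$ with $\eta>0$ small. Then $R_2\le a+\eta<e$, and \eqref{eq:hyp} and (I) hold with $\tilde R_1=g$ and $\RB-g\ge R^*-\eta$. Let $\Omega$ be the relay's random seed. It acts only through the $K_j$, so the chain rule in time order gives, under $\PP$,
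\[
I(W;\Omega|V)\le I(\Omega;W,V)\le\sum_{j}H(K_j|\mathbf Y_{2,j},L_{j-1},\mathcal C_j,\hat{\mathcal C}_j)\le nB(\eta+\delta)+o(n).
\]
For the last step, apply \eqref{eq:list} under $\QQ$ to the list of $k$ for which $(\mathbf X_{2,j},\mathbf Y_{2,j},\hat{\mathbf y}_j(k|L_{j-1}))$ is typical, and then use \eqref{eq:cont}. Revealing $\Omega$ to Eve thus adds an arbitrarily small leakage rate, and $\Omega$ can be fixed together with the codebooks.
\end{remark}

\section{Conclusion and Future Work}

Of the nine claims in \cite[Theorem~1]{Iyer19}, exactly the three in Case 2(b) hold as printed when the relay may randomize. Only 2(b)(i) holds as printed when it may not. With the covering condition and a relay that may randomize, the single penalty \eqref{eq:pen} serves all nine regimes, and one list count proves it. The correction terms are tight on the channels of Proposition~\ref{prop:false}, but we make no claim of optimality for other channels. We have not determined the best rates of this scheme with a deterministic relay in Cases 1 and 2(b)(ii).

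\end{document}
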